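\documentclass[a4paper,fontsize=10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\AVaR}{AVaR}
\DeclareMathOperator{\DB}{DB}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Robust risk aggregation with finitely many neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Eckstein, Kupper and Pohl bound the expectation of a function of several risks over all joint laws which have prescribed marginals and lie in a transport ball around a reference law. They solve the dual problem with neural networks, and justify this in the limit of infinite width. We ask when a finite ReLU network has no approximation error at all.

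Let the cost be a weighted $\ell_1$-distance and the objective a maximum of affine functions with $M_i\ge2$ different slopes in coordinate $i$. We prove that one hidden layer with $2M_i-3$ neurons is exact for every reference law and every radius, and that this number is optimal. The bound is then the value of a finite-dimensional convex program. We also determine how far exactness extends. Among piecewise affine objectives it holds precisely for those without an oblique concave crease, and for all others the worst-case error with $n$ neurons is of order $1/n$. Among costs given by a convex function of the displacement it characterizes the weighted $\ell_1$-distances, up to a linear term.

As applications, we extend the Meilijson--N\'adas bound to Wasserstein balls, reduce the worst-case Average Value at Risk under a weighted cost to a scalar minimization, and show that the optimal portfolio under dependence ambiguity switches at a single radius from a norm-regularized portfolio to full concentration.
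\end{abstract}

\section{Introduction}
\subsection{Motivation}

A bank usually knows the laws of its individual losses far better than their joint law. Eckstein, Kupper and Pohl \cite{EKP} therefore keep the marginals fixed, let the joint law vary in a transport ball, and compute the largest resulting risk. The dual of this problem has one unknown function for each risk. In \cite{EKP} these functions are represented by neural networks, and the approximation error of a penalized problem is shown to vanish as the width tends to infinity.

It is also reported there that one fixed ReLU architecture was large enough in all experiments. An approximation theorem does not explain this. One might expect the dual solution to be as complicated as the reference law, which in the case study of \cite{EKP} is built from millions of sample points. This leads to our question:
\begin{center}
For which objectives and which transport costs does a network of finite size\\ solve the problem exactly, whatever the reference law?
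\end{center}
We answer it by one classification of objectives and one of costs. The exact cases include the worst-case expected maximum and the worst-case Average Value at Risk under the $\ell_1$-type costs of \cite{EKP}. For these, one neuron per risk suffices.

\subsection{Overview}

Let $d\ge 2$, let $\bar\mu$ be a Borel probability measure on $\R^d$ with finite first moment, and let $X\sim\bar\mu$. Fix a radius $\rho\ge0$ and a continuous cost $c\colon\R^d\times\R^d\to[0,\infty)$ which vanishes on the diagonal. A random vector $Y$, defined jointly with $X$, is called \emph{admissible} if $Y_i$ has the law $\bar\mu_i$ of $X_i$ for every $i$ and $\E[c(X,Y)]\le\rho$. For a Lipschitz function $f\colon\R^d\to\R$, the robust aggregation problem is
\[
\phi(f):=\sup\{\E[f(Y)]: Y\text{ admissible}\}.
\]
For $\lambda\ge0$ and a tuple $h=(h_1,\dots,h_d)$ of continuous functions of at most linear growth, put
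\begin{align*}
G_{\lambda,h}(x)&:=\sup_{y\in\R^d}\Big\{f(y)+\sum_{i=1}^d\big(h_i(x_i)-h_i(y_i)\big)-\lambda c(x,y)\Big\}\ \ge\ f(x),\\
J(\lambda,h)&:=\lambda\rho+\E[G_{\lambda,h}(X)].
\end{align*}
The duality theorem \cite[Corollary 1]{EKP}, with growth functions $1+|y_i|$, states that
\begin{equation}\label{eq:dual}
\phi(f)=\inf_{\lambda\ge0,\,h}J(\lambda,h).
\end{equation}
Let $\NN_n$ be the set of networks with one hidden layer of $n$ neurons and an affine term,
\[
y\mapsto\beta_0+\beta_1y+\sum_{k=1}^n\delta_k(y-t_k)^+ ,\qquad y\in\R .
\]
These are the continuous piecewise affine functions with at most $n$ kinks. Every ReLU network with scalar input and output, of any depth, belongs to some $\NN_n$. We study
\[
\phi_n(f):=\inf\{J(\lambda,h):\lambda\ge0,\ h_1,\dots,h_d\in\NN_n\}\ \ge\ \phi(f).
\]
The scheme of \cite{EKP} also penalizes a constraint and uses a further network for the inner supremum. Here that supremum is taken exactly, so $\phi_n(f)-\phi(f)$ is the error caused by the networks $h_i$ alone.

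Consider first the weighted $\ell_1$-cost
\[
c_w(x,y):=\sum_{i=1}^dw_i|x_i-y_i|,\qquad w_1,\dots,w_d>0,
\]
and a \emph{max-affine} objective
\begin{equation}\label{eq:maxaffine}
f(y)=\max_{1\le m\le M}\{a^m\cdot y+b^m\},\qquad A_i:=\{a^1_i,\dots,a^M_i\},\qquad M_i:=|A_i|.
\end{equation}
Theorem~\ref{thm:exact} shows that \eqref{eq:dual} is solved by networks with $(2M_i-3)^+$ neurons. Given $\lambda$, their weights are explicit and their biases solve an unconstrained convex problem. The inner supremum has a closed form, so no penalization is needed. The proof rests on a pointwise inequality: replacing $h_i$ by the envelope of its supporting lines with suitable slopes $a_i^m\pm\lambda w_i$ does not increase $G_{\lambda,h}$ anywhere. This is why the reference law plays no role in the width.

Theorem~\ref{thm:objectives} treats all piecewise affine objectives. Either a fixed width is always exact, or the worst-case error has order $1/n$, and a local geometric condition decides which case occurs. Theorem~\ref{thm:costs} treats the cost. In particular, among the costs $\|x-y\|^p$ with $p\ge1$ and an arbitrary norm, only the costs $c_w$ give exactness for all max-affine objectives.

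These results are proved in Section~\ref{sec:results}. Section~\ref{sec:implementation} turns the first into a single convex program, and Section~\ref{sec:examples} gives two examples, one of which shows that the width is optimal. Section~\ref{sec:case} deals with the Average Value at Risk and with portfolio selection.

\subsection{Related literature}

\subsubsection*{Risk aggregation}
Without the transport constraint, finite-dimensional duals are known. Meilijson and N\'adas \cite{MN} bound the expected tardiness of a project using one stop-loss function per activity. Chen, Ma, Natarajan, Simchi-Levi and Yan \cite{CMNSY} develop primal and dual formulations for optimal values of linear and discrete programs with given marginals. The case $\lambda=0$ of Theorem~\ref{thm:exact}, in which $M_i-1$ neurons suffice, belongs to this theory and is not new.

\subsubsection*{Model ambiguity}
Finite reformulations over Wasserstein balls around empirical laws are given by Mohajerin Esfahani and Kuhn \cite{EK}. Gao and Kleywegt \cite{GK} add the marginal constraints, derive the dual in \eqref{eq:dual}, and obtain a linear program for max-affine objectives, separable costs and empirical reference laws. Its size is quadratic in the number of atoms. First-order expansions in the radius under marginal or martingale constraints are studied in \cite{ST,Sau}.

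The closest result is due to De Vecchi, Nendel and Vanduffel \cite[Theorem 25]{DNV}. For equal weights $w_i$ and any reference law, they prove that the worst-case Average Value at Risk of $Y_1+\dots+Y_d$ grows linearly in $\rho$ until it meets the comonotone bound. They deduce that the upper bound in \cite[Section 4.2]{EKP} is sharp. Their formula is the case of Proposition~\ref{prop:avar} in which the cost weights are proportional to the portfolio weights. Theorem~\ref{thm:exact} covers all weights and all max-affine objectives.

In portfolio selection, large Wasserstein ambiguity without marginal constraints leads to equal weights \cite{PPW}, whereas large dependence ambiguity leads to concentration \cite{PP,LL}. Corollary~\ref{cor:portfolio} describes all intermediate radii for the cost $c_w$.

\subsubsection*{Neural networks and piecewise affine duals}
ReLU networks represent exactly the continuous piecewise affine functions \cite{ABMM}. Such functions serve as dual variables, with error bounds, in the work of Neufeld and Xiang \cite{NX} on marginal constraints. For the present problem, \cite[Remark 2]{EKP} bounds the error at finite width in terms of how well an unknown dual solution can be approximated. We know of no earlier result on exactness at a width independent of the reference law when both constraints are present.

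\section{Results}\label{sec:results}

We start with two lemmas of a standard kind. The first is weak duality.

\begin{lemma}\label{lem:weak}
\begin{itemize}
\item[(a)] Let $Y$ be integrable with $\E[c(X,Y)]<\infty$ and $\E[h_i(Y_i)]\le\E[h_i(X_i)]$ for all $i$. Then
\[
J(\lambda,h)\ge\E[f(Y)]+\lambda\big(\rho-\E[c(X,Y)]\big).
\]
If equality holds, then $Y$ almost surely attains the supremum defining $G_{\lambda,h}(X)$.
\item[(b)] Let $\bar\mu$ have compact support and let $Y$ be admissible with $\E[c(X,Y)]=\rho$. Suppose there are $\lambda_0\ge0$ and continuous functions $k_i$ on $\operatorname{supp}\bar\mu_i$ such that $Y$ almost surely maximizes $f(y)-\sum_ik_i(y_i)-\lambda_0c(X,y)$ over $y\in\prod_i\operatorname{supp}\bar\mu_i$. Then $\phi(f)=\E[f(Y)]$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), insert $y=Y$ in the supremum and take expectations. In (b), the terms $\E[k_i(Y'_i)]$ are the same for all admissible $Y'$. Hence $\E[f(Y')]-\lambda_0\E[c(X,Y')]\le\E[f(Y)]-\lambda_0\rho$, and so $\E[f(Y')]\le\E[f(Y)]$.
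\end{proof}

The second is proved in Appendix~\ref{app:attain}.

\begin{lemma}\label{lem:attain}
Let $c=c_w$ and $|f(x)-f(y)|\le Lc_w(x,y)$ for all $x,y$. Then $J$ has a minimizer $(\lambda,h)$ in which each $h_i$ is $2Lw_i$-Lipschitz.
\end{lemma}

\subsection{Exact networks for convex objectives}

In this subsection and the next, $c=c_w$. We first work in one dimension. Fix $r\ge0$ and a closed interval $I\subseteq\R$, possibly unbounded. For $h\colon I\to\R$, $a,s\in\R$ and $x\in I$ define
\[
D_h(a,x):=\sup_{y\in I}\big\{a(y-x)+h(x)-h(y)-r|y-x|\big\}\in[0,\infty],\qquad h^*(s):=\sup_{y\in I}\{sy-h(y)\}.
\]
If $S\subset\R$ is compact and $h^*$ is finite at some point of $S$, put
\[
h^S(y):=\max_{s\in S}\{sy-h^*(s)\},\qquad y\in I.
\]
The maximum is attained because $h^*$ is lower semicontinuous. The function $h^S$ is convex and Lipschitz, and $h^S\le h$.

\begin{lemma}\label{lem:envelope}
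Suppose that
\begin{equation}\label{eq:slopes}
a+r\in S\cup[\max S,\infty)\qquad\text{and}\qquad a-r\in S\cup(-\infty,\min S].
\end{equation}
Then $D_{h^S}(a,x)\le D_h(a,x)$ for all $x\in I$.
\end{lemma}
\begin{proof}
Choose $s\in S$ with $h^S(x)=sx-h^*(s)$. Then
\begin{equation}\label{eq:support}
h(y)\ge h^S(y)\ge h^S(x)+s(y-x)\qquad\text{for all }y\in I.
\end{equation}
If $|s-a|\le r$, this gives $D_{h^S}(a,x)=0$ and we are done.

Let $s>s':=a+r$. By \eqref{eq:slopes} we have $s'\in S$, so $h^S(y)\ge s'y-h^*(s')$. Since $a(y-x)-r|y-x|\le s'(y-x)$, it follows that
\[
D_{h^S}(a,x)\le h^*(s')-s'x+h^S(x)=\sup_{y\in I}\big\{s'(y-x)+h^S(x)-h(y)\big\}.
\]
For $y\ge x$ the expression in braces is at most $0$, by \eqref{eq:support} and $s'<s$. For $y\le x$ it is at most $D_h(a,x)$, because then $s'(y-x)=a(y-x)-r|y-x|$ and $h^S(x)\le h(x)$. The case $s<a-r$ follows by reflection.
\end{proof}

We now define the networks. Let $I=\R$ and let $A\subset\R$ be finite and nonempty, with minimum $\underline a$ and maximum $\bar a$. If $\bar a-\underline a\le2r$, set $K:=0$ and $s_0:=(\underline a+\bar a)/2$. Otherwise let
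\[
\underline a+r=s_0<s_1<\dots<s_K=\bar a-r
\]
be the points of $(A-r)\cup(A+r)$ in $[\underline a+r,\bar a-r]$. The points $\underline a-r$ and $\bar a+r$ add nothing to this list, so $K\le(2|A|-3)^+$. In both cases $S=\{s_0,\dots,s_K\}$ satisfies \eqref{eq:slopes} for every $a\in A$. With $\delta_k:=s_k-s_{k-1}$, define for $t\in\R^K$ and $a\in A$
\begin{align*}
h_t(y)&:=s_0y+\sum_{k=1}^K\delta_k(y-t_k)^+,\\
P_t(a,x)&:=\sum_{k\in K^+(a)}\delta_k(x-t_k)^++\sum_{k\in K^-(a)}\delta_k(t_k-x)^+,
\end{align*}
where $K^+(a)$ and $K^-(a)$ consist of those $k\in\{1,\dots,K\}$ with $s_{k-1}\ge a+r$ and $s_k\le a-r$, respectively.

\begin{lemma}\label{lem:explicit}
For $a\in A$ and $x\in\R$ one has $D_{h_t}(a,x)\le P_t(a,x)$, with equality if $t_1\le\dots\le t_K$.
\end{lemma}
\begin{proof}
In $h_t-P_t(a,\cdot)$ the neurons in $K^+(a)$ cancel and those in $K^-(a)$ become affine. The slopes of this function therefore lie between
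\begin{equation}\label{eq:range}
s_0+\sum_{k\in K^-(a)}\delta_k=\max\{s_0,a-r\}\qquad\text{and}\qquad s_0+\sum_{k\notin K^+(a)}\delta_k=\min\{s_K,a+r\}.
\end{equation}
Thus $q(y):=h_t(y)-P_t(a,y)-ay$ is $r$-Lipschitz, and
\begin{equation}\label{eq:identity}
a(y-x)+h_t(x)-h_t(y)-r|y-x|=P_t(a,x)-P_t(a,y)+\big[q(x)-q(y)-r|y-x|\big]
\end{equation}
is at most $P_t(a,x)$.

Let $t$ be ordered. If $P_t(a,x)=0$, equality is clear. Suppose $x>t_k$ for some $k\in K^+(a)$, and take $y:=t_j$ with $j:=\min K^+(a)$. Then $y<x$ and $P_t(a,y)=0$, and $q$ has slope $s_{j-1}-a=r$ on $[y,\infty)$. So \eqref{eq:identity} equals $P_t(a,x)$. If instead $x<t_k$ for some $k\in K^-(a)$, take $j:=\max K^-(a)$ and argue symmetrically.
\end{proof}

For $f$ as in \eqref{eq:maxaffine} and $\lambda\ge0$, we write $K_i$, $h_{i,t}$ and $P_{i,t}$ for these objects when $A=A_i$ and $r=\lambda w_i$.

\begin{theorem}\label{thm:exact}
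Let $f$ be max-affine and $c=c_w$. For every $\bar\mu$ with finite first moment and every $\rho\ge0$,
\begin{equation}\label{eq:finite}
\phi(f)=\min_{\lambda\ge0,\ t^i\in\R^{K_i}}\Big\{\lambda\rho+\E\Big[\max_{1\le m\le M}\Big(a^m\cdot X+b^m+\sum_{i=1}^dP_{i,t^i}(a_i^m,X_i)\Big)\Big]\Big\}.
\end{equation}
For fixed $\lambda$ the objective is convex in $(t^1,\dots,t^d)$. Every minimizer yields a minimizer of $J$ whose $i$-th component $h_{i,t^i}$ has at most $(2M_i-3)^+$ neurons.
\end{theorem}
\begin{proof}
1) The supremum over $y$ commutes with the maximum over $m$ and then splits into coordinates. With $I=\R$ and $r=\lambda w_i$ in the $i$-th term, this gives
\begin{equation}\label{eq:split}
G_{\lambda,h}(x)=\max_m\Big\{a^m\cdot x+b^m+\sum_{i=1}^dD_{h_i}(a_i^m,x_i)\Big\}.
\end{equation}
By Lemma~\ref{lem:explicit}, the objective in \eqref{eq:finite} is at least $J(\lambda,(h_{i,t^i})_i)\ge\phi(f)$. It is convex in the biases because each $P_{i,t}(a,x)$ is convex in $t$.

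2) Let $(\lambda,h)$ minimize $J$, see Lemma~\ref{lem:attain}. By \eqref{eq:dual} and \eqref{eq:split}, it suffices to find for each $i$ a vector $t$ with
\begin{equation}\label{eq:goal}
P_{i,t}(a,\cdot)\le D_{h_i}(a,\cdot)\qquad\text{for all }a\in A_i.
\end{equation}
This is trivial if $K_i=0$, so let $K_i\ge1$. There is a point $x$ with $G_{\lambda,h}(x)<\infty$. All terms $D$ in \eqref{eq:split} are nonnegative, so $D_{h_i}(a,x_i)<\infty$ for all $a\in A_i$. Hence there is a constant $C$ with $h_i(y)\ge ay-r|y|-C$ for all $y\in\R$ and $a\in A_i$. Using $a=\bar a$ for $y\ge0$ and $a=\underline a$ for $y\le0$, we obtain $h_i^*\le C$ on $[s_0,s_{K_i}]$.

3) Put $t_k:=(h_i^*(s_k)-h_i^*(s_{k-1}))/\delta_k$. These numbers are nondecreasing in $k$ since $h_i^*$ is convex. For $S=\{s_0,\dots,s_{K_i}\}$ it follows that
\[
h_i^S(y)=s_0y-h_i^*(s_0)+\max_{0\le l\le K_i}\sum_{k=1}^l\delta_k(y-t_k)=h_{i,t}(y)-h_i^*(s_0).
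\]
Additive constants do not affect $D$. Lemmas~\ref{lem:explicit} and~\ref{lem:envelope} now give $P_{i,t}(a,\cdot)=D_{h_i^S}(a,\cdot)\le D_{h_i}(a,\cdot)$, which is \eqref{eq:goal}.
\end{proof}

With two slopes per coordinate, the formula shrinks each risk towards a constant and charges a stop-loss premium for the part removed.

\begin{corollary}\label{cor:binary}
Suppose that $A_i=\{0,1\}$ for all $i$, and write $\theta_i:=\min\{1,2\lambda w_i\}$. Then
\[
\phi(f)=\min_{\lambda\ge0,\ t\in\R^d}\Big\{\lambda\rho+\sum_{i=1}^d(1-\theta_i)\,\E[(X_i-t_i)^+]+\E\big[f\big((\theta_iX_i+(1-\theta_i)t_i)_{i=1}^d\big)\big]\Big\}.
\]
\end{corollary}
\begin{proof}
Here $P_{i,t}(0,x)=(1-\theta_i)(x-t)^+$ and $P_{i,t}(1,x)=(1-\theta_i)(t-x)^+$. So for $a\in\{0,1\}$,
\[
ax+P_{i,t}(a,x)=a\big(\theta_ix+(1-\theta_i)t\big)+(1-\theta_i)(x-t)^+ .
\]
Insert this in \eqref{eq:finite}.
\end{proof}

At $\lambda=0$ the objective is $f(t)+\sum_i\E[(X_i-t_i)^+]$, whose minimum is the bound of \cite{MN}. Lemma~\ref{lem:envelope} also applies to convex objectives with infinitely many slopes.

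\begin{corollary}\label{cor:convex}
Let $f$ be convex with $|f(x)-f(y)|\le Lc_w(x,y)$ for all $x,y$.
\begin{itemize}
\item[(a)] $J$ has a minimizer in which every $h_i$ is convex and $Lw_i$-Lipschitz.
\item[(b)] The value $\phi(f)$ is unchanged if each $Y_i$ is only required to be dominated by $X_i$ in convex order.
\item[(c)] If $\bar\mu$ is concentrated on an axis-parallel cube of side $R$, then for $n\ge2$
\[
\phi_n(f)-\phi(f)\le\frac{LR\sum_iw_i}{2(n-1)^2}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
(a) Write $f$ as the supremum of its affine minorants. Then \eqref{eq:split} holds with a supremum over these minorants. Let $\underline a,\bar a\in[-Lw_i,Lw_i]$ be the infimum and supremum of their $i$-th slopes, let $(\lambda,h)$ minimize $J$, and put $r=\lambda w_i$. If $\bar a-\underline a\le2r$, replace $h_i$ by the linear function with slope $(\underline a+\bar a)/2$, for which all terms $D$ vanish. Otherwise let $S:=[\underline a+r,\bar a-r]$. Step 2 above, applied to slopes close to $\underline a$ and $\bar a$, shows that $h_i^*$ is finite in the interior of $S$. By Lemma~\ref{lem:envelope} we may replace $h_i$ by $h_i^S$.

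(b) Apply Lemma~\ref{lem:weak}(a) to the minimizer from (a).

(c) We may assume $L>0$. On the $i$-th edge of the cube, the increasing function $y/R+h_i'(y)/(2Lw_i)$ grows by at most $2$. Divide the edge into at most $n-1$ cells such that it grows by at most $2/(n-1)$ inside each. On a cell of length $u$ inside which $h_i'$ grows by $v$, the chord exceeds $h_i$ by at most
\[
\frac{uv}{4}\le\frac{Lw_iR}{2(n-1)^2}=:\varepsilon_i .
\]
Join these chords and continue with slope $-Lw_i$ to the left and $Lw_i$ to the right. This gives $\hat h_i\in\NN_n$ with $\hat h_i\ge h_i$ on $\R$ and $\hat h_i\le h_i+\varepsilon_i$ on the edge. Hence $J(\lambda,\hat h)\le J(\lambda,h)+\sum_i\varepsilon_i$.
\end{proof}

\subsection{Classification of objectives}

We call $f$ \emph{piecewise affine} if it is continuous and there are finitely many hyperplanes such that $f$ is affine on each component of the complement of their union. We say that $f$ has an \emph{oblique concave crease} at $z$ if
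\[
f(y)=\ell(y)-|v\cdot(y-z)|\qquad\text{for all $y$ near $z$},
\]
where $\ell$ is affine and $v\in\R^d$ has at least two nonzero entries.

\begin{theorem}\label{thm:objectives}
Let $f$ be piecewise affine and $c=c_w$.
\begin{itemize}
\item[(a)] Suppose $f$ has no oblique concave crease. Then there is an $n$, depending only on $f$, such that for all $\bar\mu$, $\rho$ and $w$ the functional $J$ has a minimizer with $h_1,\dots,h_d\in\NN_n$.
\item[(b)] Suppose $f$ has an oblique concave crease at $z$. Let $\rho>0$ and let $Q$ be an axis-parallel cube with $z$ in its interior. Then there are $C_1,C_2>0$ such that
\[
\frac{C_1}{n}\le\sup_{\bar\mu:\ \bar\mu(Q)=1}\big(\phi_n(f)-\phi(f)\big)\le\frac{C_2}{n}\qquad\text{for all }n\ge2 .
\]
Moreover, there is a single $\bar\mu$ on $Q$ for which $\phi_n(f)>\phi(f)$ for every $n$.
\end{itemize}
\end{theorem}
\begin{proof}
\textsl{Proof of (a). Step 1) Convexity along lines.} Fix $i$. Let $A_i$ be the finite set of $i$-th slopes of the affine pieces of $f$. Let $Z_i$ consist of $0$ and of all $u$ such that $\{y_i=u\}$ is one of the hyperplanes. The points of $Z_i$ divide $\R$ into $|Z_i|+1$ closed intervals, each with a finite endpoint. We claim that, for any fixed values of the other coordinates, $f$ is convex in $y_i$ on each of these intervals.

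Consider a line in direction $e_i$ which lies in none of the hyperplanes and meets no intersection of two distinct ones. Near a point $z$ at which it crosses a hyperplane with normal $v$, we have $f=\ell+\beta|v\cdot(y-z)|$ with $\ell$ affine and $v_i\ne0$. If $z_i\notin Z_i$, then $v$ has a second nonzero entry, and so $\beta\ge0$. This proves the claim on such lines. They are dense among all lines in direction $e_i$, so the claim follows by continuity.

\textsl{Step 2) The replacement.} Take $(\lambda,h)$ from Lemma~\ref{lem:attain}. Let $\Lambda$ be a Lipschitz constant of $h_i$, and put
\[
r:=\lambda w_i,\qquad S:=(A_i-r)\cup(A_i+r)\cup\{-\Lambda,\Lambda\}.
\]
On each interval $I$ from Step 1, form the envelope $(h_i|_I)^S$. If $p$ is the right endpoint of $I$, then $(h_i|_I)^*(\Lambda)=\Lambda p-h_i(p)$. So the envelope is well defined and equals $h_i$ at $p$. At a left endpoint the slope $-\Lambda$ does the same. The envelopes therefore join to a continuous function $\tilde h_i\le h_i$ which agrees with $h_i$ on $Z_i$ and has at most $(|Z_i|+1)(2|A_i|+2)$ affine pieces.

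\textsl{Step 3) $G_{\lambda,h}$ does not increase.} Fix all coordinates of $y$ except the $i$-th, and let $F$ be $f$ as a function of that coordinate. Fix one of the intervals $I$. For $g\colon\R\to\R$ and $x\in\R$ put
\[
\Gamma_g(x):=\sup_{u\in I}\{F(u)+g(x)-g(u)-r|u-x|\}.
\]
It suffices to show that $\Gamma_{\tilde h_i}\le\Gamma_{h_i}$. By Step 1, on $I$ we have $F(u)=\max_j(\alpha_ju+\beta_j)$ with $\alpha_j\in A_i$. For $x\in I$ this gives $\Gamma_g(x)=\max_j\{\alpha_jx+\beta_j+D_{g|_I}(\alpha_j,x)\}$, and Lemma~\ref{lem:envelope} applies. For $x\notin I$, let $p$ be the endpoint of $I$ nearest to $x$. Then
\[
\Gamma_g(x)=\Gamma_g(p)+g(x)-g(p)-r|x-p|.
\]
The inequality at $x$ thus follows from the one at $p$, together with $\tilde h_i(x)\le h_i(x)$ and $\tilde h_i(p)=h_i(p)$. Carrying out the replacement for $i=1,\dots,d$ in turn proves (a).

\medskip
\textsl{Proof of (b). Step 1) Upper bound.} Let $R$ be the side of $Q$ and take $(\lambda,h)$ from Lemma~\ref{lem:attain}. Interpolate $h_i$ linearly at $n$ equidistant points of the $i$-th edge of $Q$, endpoints included. Continue with slope $-2Lw_i$ to the left and $2Lw_i$ to the right. With $\varepsilon_i:=2Lw_iR/(n-1)$, the resulting $\hat h_i\in\NN_n$ satisfies $\hat h_i\ge h_i-\varepsilon_i$ on $\R$ and $\hat h_i\le h_i+\varepsilon_i$ on the edge. So $J(\lambda,\hat h)\le\phi(f)+2\sum_i\varepsilon_i$.

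\textsl{Step 2) A family of reference laws.} Assume without loss of generality that $v_1v_2\ne0$, and put
\[
\iota(u,u'):=z+\frac{u}{v_1}e_1-\frac{u'}{v_2}e_2 .
\]
Choose $\delta>0$ so small that $\iota([0,\delta]^2)$ lies in $Q$, has $c_w$-diameter at most $\rho$, and $f(\iota(u,u'))=\ell(\iota(u,u'))-|u-u'|$ on $[0,\delta]^2$. Let $I_j=[m_j-\varepsilon_j,m_j+\varepsilon_j]$, with $\varepsilon_j>0$, be finitely or countably many subintervals of $[0,\delta]$ with disjoint interiors. Let $\nu$ be a random index with $\mathbb P(\nu=j)=p_j>0$, and let $\sigma$ be an independent uniform sign. Define $\bar\mu$ as the law of
\[
X:=\iota(m_\nu,m_\nu+\sigma\varepsilon_\nu).
\]
Every coupling of the marginals of $X$ is concentrated on the points $\iota(m_k,m_j\pm\varepsilon_j)$. We have $|m_k-(m_j\pm\varepsilon_j)|\ge\varepsilon_k$, since no endpoint of $I_j$ is interior to $I_k$. Consequently
\[
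\phi(f)=\E[\ell(X)]-\sum_kp_k\varepsilon_k=\E[f(X)].
\]

\textsl{Step 3) Lower bound.} Let $\lambda\ge0$ and $h_1,\dots,h_d\in\NN_n$. Let $\mathcal J$ be the set of $j$ for which $u'\mapsto h_2(z_2-u'/v_2)$ is affine on $I_j$. It contains all but at most $n$ indices. Put $Y:=\iota(m_\nu,m_\nu)$ if $\nu\in\mathcal J$, and $Y:=X$ otherwise. Passing from $X$ to $Y$ preserves the expectations of $\ell$ and of all $h_i$, and $c_w(X,Y)\le\rho$. Lemma~\ref{lem:weak}(a) yields
\[
J(\lambda,h)\ge\E[f(Y)]=\phi(f)+\sum_{j\in\mathcal J}p_j\varepsilon_j .
\]
For $2n$ intervals with $\varepsilon_j=\delta/(4n)$ and $p_j=1/(2n)$, the sum is at least $\delta/(8n)$. For a fixed infinite family of intervals it is at least $\min_{j\le n+1}p_j\varepsilon_j>0$, for every $n$.
\end{proof}

\begin{remark}
Case (a) contains nonconvex objectives, such as the stop-loss payoff on capped risks $(\sum_i\min\{y_i,u_i\}-\tau)^+$. The function $-(y_1+\dots+y_d-\tau)^+$, which underlies the best-case bounds in \cite{EKP}, falls under (b). So upper and lower stop-loss bounds lie on different sides of the dichotomy.
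\end{remark}

\subsection{Classification of costs}

\begin{theorem}\label{thm:costs}
Let $c(x,y)=N(y-x)$, where $N\colon\R^d\to[0,\infty)$ is convex and vanishes exactly at $0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every max-affine $f$, every compactly supported $\bar\mu$ and every $\rho>0$, there is an $n$ with $\phi_n(f)=\phi(f)$.
\item[(ii)] $N(u)=\sum_{i=1}^d(w_i|u_i|+\beta_iu_i)$ for some numbers with $|\beta_i|<w_i$.
\end{itemize}
If (ii) fails, then (i) already fails for $f(y)=(1\pm y_1\pm\dots\pm y_d)^+$ with suitable signs.
\end{theorem}
\begin{proof}
Under (ii), the substitution $h_i(y)\mapsto h_i(y)+\lambda\beta_iy$ turns $J$ into the functional for $c_w$ and preserves $\NN_n$. So (i) follows from Theorem~\ref{thm:exact}. From now on assume that (ii) fails.

\textsl{Step 1) A displacement at which $N$ is not affine.} If $N$ were affine on each open orthant, it would be linear on each closed orthant, and (ii) would hold with $w_i\pm\beta_i=N(\pm e_i)$. After changing signs of coordinates we may thus assume that $N$ is not affine on $(0,\infty)^d$. A function on this set which is affine in each variable separately is a polynomial whose Hessian has zero diagonal. If it is convex, it is therefore affine. After relabeling, there is hence a $\Delta\in(0,\infty)^d$ such that $u\mapsto N(\Delta+ue_1)$ is affine on no neighborhood of $0$. By convexity,
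\[
\omega(\varepsilon):=\tfrac12N(\Delta+\varepsilon e_1)+\tfrac12N(\Delta-\varepsilon e_1)-N(\Delta)>0\qquad\text{for all }\varepsilon>0 .
\]

\textsl{Step 2) The reference law.} Take pairwise disjoint intervals $I_j=[m_j-\varepsilon_j,m_j+\varepsilon_j]\subset[0,\Delta_1/4]$ with $\varepsilon_j>0$, $j\in\mathbb N$. Let $\nu$ be a random index with $\mathbb P(\nu=j)=p_j>0$, and let $\sigma$ be an independent uniform sign. Put
\[
U:=m_\nu e_1,\qquad V:=U+\Delta+\sigma\varepsilon_\nu e_1 .
\]
Let $B_i\subset[0,\Delta_i/4]$ and $T_i\subset[\Delta_i,\infty)$ be the compact supports of $U_i$ and $V_i$. They are singletons for $i\ge2$. Write $T:=\prod_iT_i$.

We use two classical facts \cite[Chapters 1 and 2]{San}. On the line, the comonotone coupling of compactly supported laws is optimal for any cost which is a convex function of the difference. For a continuous cost on a product of compact sets, there are continuous potentials whose sum is at most the cost, with equality almost surely under an optimal coupling. The pair $(U_1,V_1)$ is comonotone. Apply these facts on $B_1\times T_1$ to the two costs $N(v-u,\Delta_2,\dots,\Delta_d)$ and $N((u-v)e_1)$. The first gives a potential on $T_1$ and the second a potential on $B_1$. Their negatives define a continuous $\psi$ on $B_1\cup T_1$ such that almost surely
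\begin{equation}\label{eq:psi}
\begin{aligned}
&V\text{ minimizes }y\mapsto\psi(y_1)+N(y-U)\text{ over }T,\\
&U_1\text{ minimizes }u\mapsto\psi(u)+N((u-V_1)e_1)\text{ over }B_1 .
\end{aligned}
\end{equation}

Let $R>1+\sum_i\max T_i$. Let $\iota_i(u)$ be the vector with $i$-th entry $u$ and all other entries $-R$. With $\chi$ uniform on $\{0,\dots,d\}$ and independent of $(\nu,\sigma)$, define
\[
(X,Y):=\begin{cases}(U,V)&\text{if }\chi=0,\\ (\iota_i(V_i),\iota_i(U_i))&\text{if }\chi=i\ge1.\end{cases}
\]
Then $X_i$ and $Y_i$ have the same law, with support $E_i:=B_i\cup T_i\cup\{-R\}$. Let $\bar\mu$ be the law of $X$, and put
\[
\rho:=\E[N(Y-X)]>0,\qquad f(y):=(1+y_1+\dots+y_d)^+ .
\]
On $E:=\prod_iE_i$, the function $f$ vanishes whenever some entry equals $-R$.

\textsl{Step 3) $Y$ is optimal for large $R$.} Set $\psi(-R):=0$. For $\lambda_0>0$ and $y\in E$ let
\[
H(y):=H_0(y)-\lambda_0\big(\psi(y_1)+N(y-X)\big),\qquad H_0(y):=f(y)-\sum_{i=1}^d(y_i-\Delta_i/2)^+ .
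\]
By Lemma~\ref{lem:weak}(b) it suffices to show that $Y$ almost surely maximizes $H$ over $E$.

Consider first those $y$ which have the entry $-R$ in the same places as $X$. The point $Y$ is one of them. For these, $|\psi(y_1)|+N(y-X)\le C$ with $C$ independent of $R$. Fix $\lambda_0$ with $2C\lambda_0<\min_i\Delta_i/4$. If $\chi=0$, then $H_0(y)=1+\sum_i\min\{y_i,\Delta_i/2\}$. This is constant on $T$ and smaller by at least $\min_i\Delta_i/4$ off $T$. If $\chi=i\ge1$, then $H_0(y)=-(y_i-\Delta_i/2)^+$. This is $0$ for $y_i\in B_i$ and at most $-\Delta_i/2$ for $y_i\in T_i$. So we may restrict to $y\in T$ in the first case and to $y_i\in B_i$ in the second. There $Y$ is a maximizer, by \eqref{eq:psi} if $\chi\le1$, and because $B_i$ is a singleton if $\chi=i\ge2$.

For all other $y\in E$, some entry of $y-X$ has modulus at least $R$. The functions $H_0$ and $\psi$, and the value $H(Y)$, are bounded uniformly in $R$. Moreover $N(u)\to\infty$ as $|u|\to\infty$, since $N$ is convex and vanishes only at $0$. Thus $H(y)<H(Y)$ for all these $y$ once $R$ is large. We fix such an $R$ and obtain $\phi(f)=\E[f(Y)]$.

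\textsl{Step 4) No network is exact.} Let $\lambda\ge0$ and $h_1,\dots,h_d\in\NN_n$. Then $h_1$ is affine on $\Delta_1+I_j$ for some $j\le n+1$. On the event $\{\chi=0,\nu=j\}$, replace $Y$ by its conditional mean $U+\Delta$. This preserves the expectations of $f$ and of all $h_i$, and lowers the expected cost by $p_j\omega(\varepsilon_j)/(d+1)$. By Lemma~\ref{lem:weak}(a),
\[
J(\lambda,h)\ge\phi(f)+\lambda\gamma_n,\qquad\gamma_n:=\min_{j\le n+1}\frac{p_j\omega(\varepsilon_j)}{d+1}>0 .
\]
Next let $Y'$ equal $V$ if $\chi=0$, equal $U$ if $\chi=1$, and equal $(-R,\dots,-R)$ otherwise. It has the marginals of $X$, and $\E[f(Y')]\ge\phi(f)+1/(d+1)$ because $f(U)\ge1$. Hence also
\[
J(\lambda,h)\ge\phi(f)+\frac1{d+1}-\lambda\,\E[N(Y'-X)].
\]
The larger of these two lower bounds exceeds $\phi(f)$ by an amount bounded away from zero uniformly in $\lambda\ge0$. So $\phi_n(f)>\phi(f)$ for every $n$.
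\end{proof}

In particular, exactness fails for the Euclidean cost considered in \cite[Section 4.1]{EKP} and for the quadratic cost.

\section{Implementation}\label{sec:implementation}

In \eqref{eq:finite} the number of neurons and the sets $K^\pm(a)$ change with $\lambda$. This can be avoided by allowing one neuron for each pair of slopes, which gives a problem that is jointly convex in all variables.

Let $f$ be as in \eqref{eq:maxaffine} and $c=c_w$. The variables are $\lambda\ge0$, numbers $\beta_i\in\R$, and $\delta^i_{pq}\ge0$, $v^i_{pq}\in\R$ for all pairs $p<q$ in $A_i$. For all $i$ and $a\in A_i$ we impose the linear constraints
\begin{equation}\label{eq:constraints}
a-\lambda w_i\le\beta_i+\sum_{p<q\le a}\delta^i_{pq},\qquad\beta_i+\sum_{p<q,\ p<a}\delta^i_{pq}\le a+\lambda w_i,
\end{equation}
and we put
\[
\widetilde P_i(a,x):=\sum_{a\le p<q}(\delta^i_{pq}x-v^i_{pq})^++\sum_{p<q\le a}(v^i_{pq}-\delta^i_{pq}x)^+ .
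\]

\begin{proposition}\label{prop:program}
The value $\phi(f)$ is the minimum, subject to \eqref{eq:constraints}, of the jointly convex function
\[
\lambda\rho+\E\Big[\max_{1\le m\le M}\Big(a^m\cdot X+b^m+\sum_{i=1}^d\widetilde P_i(a^m_i,X_i)\Big)\Big].
\]
\end{proposition}
\begin{proof}
For a feasible point let $h_i(y):=\beta_iy+\sum_{p<q}(\delta^i_{pq}y-v^i_{pq})^+$. By \eqref{eq:constraints}, the slopes of $h_i-\widetilde P_i(a,\cdot)$ lie in $[a-\lambda w_i,a+\lambda w_i]$. As in \eqref{eq:identity} we get $D_{h_i}(a,\cdot)\le\widetilde P_i(a,\cdot)$. So the objective is at least $J(\lambda,h)\ge\phi(f)$.

Conversely, take a minimizer of \eqref{eq:finite}, fix $i$, and let $r=\lambda w_i$. To the $k$-th neuron assign
\[
p(k):=\max\{a\in A_i:a+r\le s_{k-1}\},\qquad q(k):=\min\{a\in A_i:a-r\ge s_k\}.
\]
Then $p(k)<q(k)$. Further, $k\in K^+(a)$ if and only if $a\le p(k)$, and $k\in K^-(a)$ if and only if $q(k)\le a$. Both $p$ and $q$ are nondecreasing. Since $s_k\in(A_i+r)\cup(A_i-r)$, one of them increases strictly from $k$ to $k+1$. So different neurons receive different pairs. Put $\beta_i:=s_0$, $\delta^i_{p(k)q(k)}:=\delta_k$ and $v^i_{p(k)q(k)}:=\delta_kt^i_k$, and set the variables of the other pairs to zero. Then $\widetilde P_i=P_{i,t^i}$, and \eqref{eq:constraints} follows from \eqref{eq:range}.
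\end{proof}

The program has $1+d+\sum_iM_i(M_i-1)$ variables, whatever $\bar\mu$ is. One draw from $\bar\mu$ gives an unbiased subgradient, so no penalty parameter or sampling measure on $\R^{2d}$ has to be chosen. If $\bar\mu$ is an empirical law with $n$ atoms, the problem can be written as a linear program whose size is linear in $n$. The program of \cite{GK}, which allows all separable costs, has of order $dMn^2$ constraints; see \cite[Corollary 3]{EKP}.

\section{Examples}\label{sec:examples}

For $\alpha\in(0,1)$ and an integrable $Z$, the Average Value at Risk is given by \cite{RU}
\begin{equation}\label{eq:RU}
\AVaR_\alpha(Z)=\min_{\tau\in\R}\Big\{\tau+\frac{\E[(Z-\tau)^+]}{1-\alpha}\Big\}.
\end{equation}

\subsection{Expected maximum of exchangeable risks}

Let $f(y)=\max_iy_i$ and $w_1=\dots=w_d=1$, and suppose that $X$ is exchangeable. For fixed $\lambda$, the objective in Corollary~\ref{cor:binary} is convex and symmetric in $t$, so we may take $t_1=\dots=t_d$. We may also restrict to $\theta=2\lambda\in[0,1]$. The objective becomes
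\[
\theta\Big(\E[\max_iX_i]+\frac\rho2\Big)+(1-\theta)\big(t_1+d\,\E[(X_1-t_1)^+]\big).
\]
It is affine in $\theta$, and therefore
\[
\phi(f)=\min\Big\{\E[\max_iX_i]+\frac\rho2,\ \AVaR_{1-1/d}(X_1)\Big\}.
\]
For two comonotone standard uniform risks this is $\min\{(1+\rho)/2,\,3/4\}$, the value found in \cite[Section 4.1]{EKP}.

\subsection{An instance which needs every neuron}\label{ssec:sharp}

The transport constraint can raise the required number of neurons from $M_i-1$ to $2M_i-3$. Fix an integer $q\ge2$, let $d=4$ and $w=(1,4,1,1)$, and put
\[
f(y):=g(y_1+y_2)+\max\{y_3,y_4\},\qquad g(u):=\max_{m=0,\dots,q-1}\{2mu-m(m+1)\}.
\]
Then $f$ is max-affine with $M_1=q$. Let $U$, $Z$ and $B$ be independent and uniform on $[0,1]$, $\{0,\dots,q-1\}$ and $\{0,1\}$. Set
\[
X:=(U,Z,B,B),\qquad V:=\frac{Z+U}{q},\qquad\rho:=\E|V-U|+\frac12 .
\]

\begin{proposition}\label{prop:sharp}
In this instance, if $(\lambda,h)$ minimizes $J$ and $h_1\in\NN_n$, then $n\ge2M_1-3$.
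\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The last two coordinates only serve to determine $\lambda$.

\section{Case study: Average Value at Risk under a weighted cost}\label{sec:case}

Let $c=c_w$ and $\alpha\in(0,1)$. For positions $\xi\in[0,\infty)^d$ define the worst-case risk and the diversification benefit of the reference model by
\begin{align*}
\Phi(\xi,\rho)&:=\sup\{\AVaR_\alpha(\xi\cdot Y):Y\text{ admissible}\},\\
\DB(\xi)&:=\sum_{i=1}^d\xi_i\AVaR_\alpha(X_i)-\AVaR_\alpha(\xi\cdot X).
\end{align*}

\begin{proposition}\label{prop:avar}
One has
\begin{equation}\label{eq:avar}
\Phi(\xi,\rho)=\min_{\kappa\ge0}\Big\{\frac{\kappa\rho}{2(1-\alpha)}+\AVaR_\alpha\Big(\sum_{i=1}^d\min\{\xi_i,\kappa w_i\}X_i\Big)+\sum_{i=1}^d(\xi_i-\kappa w_i)^+\AVaR_\alpha(X_i)\Big\},
\end{equation}
and the objective is convex in $\kappa$. If all $\xi_i$ are positive, then $\Phi(\xi,\rho)$ equals the comonotone bound $\sum_i\xi_i\AVaR_\alpha(X_i)$ if and only if $\rho\ge2(1-\alpha)\DB(w)$. In particular, this radius does not depend on $\xi$.
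\end{proposition}
\begin{proof}
Let $f_\tau(y):=(\xi\cdot y-\tau)^+$. The admissible laws form a convex and weakly compact set. The integral of $f_\tau$ is weakly continuous on it, because the marginals are fixed and integrable. As in \cite[Section 4.2]{EKP}, Sion's minimax theorem and \eqref{eq:RU} give
\[
\Phi(\xi,\rho)=\inf_\tau\Big\{\tau+\frac{\phi(f_\tau)}{1-\alpha}\Big\}.
\]
Apply Theorem~\ref{thm:exact} with $A_i=\{0,\xi_i\}$. Write $\kappa:=2\lambda$, $\eta_i:=\min\{\xi_i,\kappa w_i\}$ and $\zeta:=\xi-\eta$. Then $P_{i,t}(0,x)=\zeta_i(x-t)^+$ and $P_{i,t}(\xi_i,x)=\zeta_i(t-x)^+$, so that
\[
\phi(f_\tau)=\min_{\kappa\ge0,\ t\in\R^d}\Big\{\frac{\kappa\rho}2+\sum_{i=1}^d\zeta_i\E[(X_i-t_i)^+]+\E[(\eta\cdot X+\zeta\cdot t-\tau)^+]\Big\}.
\]
After the substitution $\tau=\tau'+\zeta\cdot t$, the minimizations over $\tau',t_1,\dots,t_d$ separate, and \eqref{eq:RU} gives \eqref{eq:avar}. The minimum is attained since the objective is continuous, and nondecreasing for $\kappa\ge\max_i\xi_i/w_i$.

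The objective in \eqref{eq:avar} equals
\[
\sum_{i=1}^d\xi_i\AVaR_\alpha(X_i)+\frac{\kappa\rho}{2(1-\alpha)}-\DB(\eta).
\]
On $[0,\infty)^d$ the function $\DB$ is nonnegative, positively homogeneous and superadditive. It is therefore concave and nondecreasing. Each $\eta_i$ is concave in $\kappa$, so the objective is convex. Finally, $\DB(\eta)\le\kappa\DB(w)$, with equality for small $\kappa$ if all $\xi_i>0$. This proves the last assertion.
\end{proof}

For $w=\xi$, formula \eqref{eq:avar} reduces to
\[
\min\Big\{\AVaR_\alpha(\xi\cdot X)+\frac{\rho}{2(1-\alpha)},\ \sum_{i=1}^d\xi_i\AVaR_\alpha(X_i)\Big\},
\]
which up to rescaling is the theorem of De Vecchi, Nendel and Vanduffel \cite{DNV}. In the study of the bank DNB in \cite[Section 5]{EKP}, one has $\xi=(1,\dots,1)$ and $w_i=1/\bar\sigma_i$, where the standard deviations $\bar\sigma_i$ differ by a factor of up to about $50$. By Proposition~\ref{prop:avar}, each point of the worst-case curve computed there is the minimum of a convex function of one variable. The curve becomes flat when $\rho$ reaches $2(1-\alpha)$ times the diversification benefit of the standardized risks.

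Since \eqref{eq:avar} holds for all positions under one fixed cost, it also solves the portfolio problem under dependence ambiguity of Pflug and Pohl \cite{PP}, for the Average Value at Risk and the cost $c_w$. Let $\Sigma:=\{\xi\in[0,\infty)^d:\sum_i\xi_i=1\}$ and
\[
\mathcal R_\rho(\xi):=\AVaR_\alpha(\xi\cdot X)+\frac{\rho}{2(1-\alpha)}\max_i\frac{\xi_i}{w_i},\qquad V_1(\rho):=\min_{\xi\in\Sigma}\mathcal R_\rho(\xi),\qquad V_0:=\min_i\AVaR_\alpha(X_i).
\]
The function $V_1$ is continuous, strictly increasing and unbounded, and $V_1(0)\le V_0$. So there is a unique $\rho_0\ge0$ with $V_1(\rho_0)=V_0$.

\begin{corollary}\label{cor:portfolio}
One has $\min_{\xi\in\Sigma}\Phi(\xi,\rho)=\min\{V_0,V_1(\rho)\}$. For $\rho<\rho_0$ the optimal portfolios are exactly the minimizers of $\mathcal R_\rho$ over $\Sigma$, and their largest scaled position $\max_i\xi_i/w_i$ is nonincreasing in $\rho$. For $\rho>\rho_0$ every optimal portfolio holds only assets with $\AVaR_\alpha(X_i)=V_0$.
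\end{corollary}
\begin{proof}
The choices $\kappa=0$ and $\kappa=\max_i\xi_i/w_i$ in \eqref{eq:avar} give $\Phi(e_i,\rho)\le\AVaR_\alpha(X_i)$ and $\Phi(\xi,\rho)\le\mathcal R_\rho(\xi)$. Conversely, let $\xi\in\Sigma$ and take an optimal $\kappa$, with $\eta$ and $\zeta$ as above. Put $s:=\sum_i\eta_i\in[0,1]$. Since $\kappa\ge\max_i\eta_i/w_i$ and $\mathcal R_\rho$ is positively homogeneous,
\[
\Phi(\xi,\rho)\ge\mathcal R_\rho(\eta)+\sum_{i=1}^d\zeta_i\AVaR_\alpha(X_i)\ge sV_1(\rho)+(1-s)V_0 .
\]
This gives the value. For an optimal $\xi$ both inequalities are equalities. If $\rho<\rho_0$, then $s=1$, so $\xi=\eta$ minimizes $\mathcal R_\rho$. Every minimizer of $\mathcal R_\rho$ is then optimal as well, because $\Phi\le\mathcal R_\rho$. If $\rho>\rho_0$, then $s=0$, so $\xi=\zeta$ and $\sum_i\xi_i\AVaR_\alpha(X_i)=V_0$. Finally, let $\xi$ and $\xi'$ minimize $\mathcal R_\rho$ and $\mathcal R_{\rho'}$, where $\rho<\rho'$. Adding $\mathcal R_\rho(\xi)\le\mathcal R_\rho(\xi')$ and $\mathcal R_{\rho'}(\xi')\le\mathcal R_{\rho'}(\xi)$ yields $\max_i\xi'_i/w_i\le\max_i\xi_i/w_i$.
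\end{proof}

Concentration therefore does not build up gradually. Below $\rho_0$, more distrust in the dependence model never increases the largest scaled position. Above $\rho_0$, if one asset has the smallest stand-alone risk, everything is invested in it.

\medskip
To conclude, for weighted $\ell_1$-costs and max-affine objectives the networks of \cite{EKP} can be written down up to finitely many parameters, and these solve a convex program. Theorems~\ref{thm:objectives} and~\ref{thm:costs} show where finite networks cease to be exact. Our results do not cover discontinuous objectives, such as those behind the Value at Risk, or prescribed multivariate marginals.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:attain}}\label{app:attain}

Since $G_{L,0}=f\le G_{\lambda,h}$, we may restrict to $\lambda\le L$. Let $J(\lambda,h)<\infty$ and put
\[
h_i^\sharp(y):=\inf_{z\in\R}\{h_i(z)+2Lw_i|y-z|\}\le h_i(y).
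\]
The function $F_x(y):=f(y)-\lambda c_w(x,y)$ is $2L$-Lipschitz with respect to $c_w$. Hence
\[
\sup_y\Big\{F_x(y)-\sum_ih_i^\sharp(y_i)\Big\}=\sup_{y,z}\Big\{F_x(y)-2Lc_w(y,z)-\sum_ih_i(z_i)\Big\}=\sup_z\Big\{F_x(z)-\sum_ih_i(z_i)\Big\}.
\]
The right-hand side is finite for some $x$. So each $h_i^\sharp$ is real-valued, and thus $2Lw_i$-Lipschitz. The same identity shows that $G_{\lambda,h^\sharp}\le G_{\lambda,h}$.

There is therefore a minimizing sequence $(\lambda^k,h^k)$ with $\lambda^k\le L$, with $2Lw_i$-Lipschitz components $h^k_i$, and with $h^k_i(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to some $(\lambda,h)$ with the same properties. Along it, $G_{\lambda,h}\le\liminf_kG_{\lambda^k,h^k}$. All these functions are bounded below by the integrable function $f$, so Fatou's lemma shows that $(\lambda,h)$ is a minimizer. \qed

\subsection{Proof for Section \ref{ssec:sharp}}\label{app:sharp}

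\textsl{Step 1) A primal optimizer.} For $p\in[0,1]$, let $B^p$ be obtained by flipping $B$ independently with probability $p$, and put $Y^p:=(V,Z,B,B^p)$. Since $V$ is uniform on $[0,1]$, the vector $Y^p$ has the marginals of $X$. Moreover,
\begin{equation}\label{eq:Yp}
\E[c_w(X,Y^p)]=\rho+\big(p-\tfrac12\big),\qquad\E[f(Y^p)]=\E[f(Y^{1/2})]+\tfrac12\big(p-\tfrac12\big).
\end{equation}
Let $k_1$ be continuous and piecewise affine on $[0,1]$ with
\[
k_1'(v)=2m-\tfrac12\sgn\big(m-(q-1)v\big)\qquad\text{for almost all }v\in\Big(\frac mq,\frac{m+1}q\Big),\quad m=0,\dots,q-1 .
\]
This derivative is nondecreasing. It takes one value on the first interval, one on the last, and two on each of the others, so $2q-2$ different values in total. Since $V-U=Z-(q-1)V$, we have almost surely $V\ne U$ and
\begin{equation}\label{eq:foc}
k_1'(V)=2Z-\tfrac12\sgn(V-U).
\end{equation}
Let $k_2:=g$ and $k_3(u)=k_4(u):=u/2$. The function $g$ has slope $2m$ on $[m,m+1]$ for $m=0,\dots,q-1$. So on the product of the supports, $f(y)-\sum_ik_i(y_i)-\frac12c_w(X,y)$ equals
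\[
\Big[2y_1y_2-2|y_2-Z|-k_1(y_1)-\tfrac12|y_1-U|\Big]+\tfrac12\Big[|y_3-y_4|-|y_3-B|-|y_4-B|\Big].
\]
The second bracket is at most $0$ and vanishes at $Y^p$. As $y_1\in[0,1]$, the first bracket is largest for $y_2=Z$. It is then concave in $y_1$, and its derivative vanishes at $V$ by \eqref{eq:foc}. Lemma~\ref{lem:weak}(b) gives $\phi(f)=\E[f(Y^{1/2})]$.

\textsl{Step 2) The dual solutions.} Let $(\lambda,h)$ minimize $J$, so that $J(\lambda,h)=\phi(f)$. By Lemma~\ref{lem:weak}(a) and \eqref{eq:Yp}, we have $(\frac12-\lambda)(p-\frac12)\le0$ for all $p\in[0,1]$. Hence $\lambda=\frac12$. For $p=\frac12$, equality holds in Lemma~\ref{lem:weak}(a), so $V$ almost surely maximizes
\[
v\mapsto g(v+Z)-h_1(v)-\tfrac12|v-U| .
\]
If $h_1\in\NN_n$, this function is almost surely differentiable at $V$. The first-order condition and \eqref{eq:foc} give $h_1'(V)=k_1'(V)$ almost surely. Thus $h_1$ has at least $2q-2$ different slopes, and $n\ge2q-3$. \qed

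\end{document}
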